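# BASIL: Minimax Optimal Safe Dose Allocation under Arbitrary Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe leveling, a learner sees a patient's context and picks a dose so that an unknown response stays in a safe range and near a target. Demirel, Celik and Tekin proved a regret bound of order $\gamma_N\sqrt N$ for this task when the context never changes, where $\gamma_N$ is the maximum information gain. We allow arbitrary, adaptively chosen contexts and determine the minimax regret, up to logarithmic factors, for every Matérn kernel in every context dimension. We treat three classes of responses: unrestricted, monotone in the dose, and monotone with slope bounded away from zero. One safe algorithm, BASIL, attains all three rates without knowing the class. In every positive context dimension, each rate is polynomially below the kernel bandit benchmark $\sqrt{N\gamma_N}$. The two monotone rates are also below the rate for regressing the whole response. For general kernels, we give mixed-context guarantees in which safety costs an explicit additive constant.

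## 1 Introduction

Many treatments aim to hold a physiological variable at a prescribed level. An insulin dose, for example, should bring blood glucose close to a target after a meal, and a large error in either direction is dangerous. The right dose depends on a context, such as the meal and the current glucose level. This context changes between rounds and can depend on earlier doses.

Demirel, Celik and Tekin [1] formalized this as *safe leveling* and proposed ESCADA. Their main result, Theorem 3, bounds the regret by $\tilde O(\gamma_N\sqrt N)$ plus an unspecified constant. It assumes a single context and a kernel metric that increases with the distance between doses. They suggest that mixed contexts would require assumptions on how contexts arrive, and they give no lower bound.

**Related work and background.** Safe leveling with linear responses is studied in [2]. Growing a certified region from a safe seed goes back to SafeOpt [3]. Losalka and Scarlett [4] exploit monotonicity in one variable and obtain $\tilde O(\gamma_N\sqrt N)$ regret. Their target is the safety threshold itself, whereas here and in [1] it lies inside the safe range.

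For reward maximization, $\tilde O(\sqrt{N\gamma_N})$ regret is attainable [5] and is nearly optimal without contexts [6, 7]. Hu and Simchi-Levi [8] obtain smaller minimax exponents for Sobolev reinforcement learning. One of their terms is the cost of searching the actions at one state. In the other, averaging over states adds half the state dimension to the smoothness. Our exponent for unrestricted responses has this same form, and we do not claim the form as new. Our monotone exponents are strictly smaller.

With one context and a monotone response, leveling is stochastic root finding, where bisection is well understood [9, 10]. Online kernel regression with a tuned ridge parameter is studied in [11]. We know of no earlier minimax result for nonparametric monotone leveling with contexts.

Our contributions are as follows. For any continuous kernel and any context sequence, we make leveling safe at the cost of an explicit number of rounds (Theorems 1 and 2). For Matérn kernels, we prove matching upper and lower bounds for three response classes (Theorems 3 and 4). The main new ingredients are a bound on how much of the domain bisection can visit across all contexts (Lemma 4), and a learner that pays only for that part (Lemma 5).

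## 2 Problem statement

Let $\mathcal Z$ be a compact Euclidean set of contexts, $[0,1]$ the set of doses, and $\mathcal X=\mathcal Z\times[0,1]$. In round $n\le N$, the learner sees $z_n$, which may depend on the entire past. It picks $d_n$ and observes $y_n=f(x_n)+\xi_n$, where $x_n=(z_n,d_n)$ and the $\xi_n$ are independent $N(0,\sigma^2)$ variables. The goal is to keep
$$R_N=\sum_{n=1}^N|f(x_n)-T|$$
small while ensuring $T_{\min}\le f(x_n)\le T_{\max}$ in every round. Write $g=f-T$, and call $d$ a *root* at $z$ if $g(z,d)=0$.

**Regularity assumptions.** The kernel $k$ is continuous with $k(x,x)\le1$, and $f$ has RKHS norm $\|f\|_k\le B$. Thus $|f(x)-f(x')|\le Bq(x,x')$, where $q(x,x')=\|k(x,\cdot)-k(x',\cdot)\|_k$. A set $S_0(z)$ of safe doses is given for each $z$. We impose the safe path condition of [1] at each context.

**Assumption 1 (Safe path).** There is $\eta>0$ such that, for every $z$, some interval of doses meets $S_0(z)$, contains a root, and has $T_{\min}+\eta\le f(z,\cdot)\le T_{\max}-\eta$ throughout.

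The learner knows $k,B,\sigma,\eta$ and $N$. For a confidence level $\delta\in(0,1)$, put $\Lambda=\log(eN/\delta)$.

**Response classes.** In the *Matérn setting*, $\mathcal Z=[0,1]^p$ with $p\ge0$, and $k$ is a Matérn kernel of smoothness $\nu>0$. The case $p=0$ is a single context. Put
$$D=p+1,\qquad s=\nu+D/2,\qquad b=\lceil s\rceil .$$
The RKHS is the restriction of $H^s(\mathbb R^D)$ to $\mathcal X$, with an equivalent norm [12, Ch. 10]. In particular, $\|g\|_k\le B':=B+|T|\|1\|_k$. We consider three classes:

- $\mathcal F_1$ contains all instances satisfying the assumptions above.
- $\mathcal F_2\subset\mathcal F_1$ also requires $f(z,\cdot)$ to be nondecreasing for all $z$, or nonincreasing for all $z$.
- $\mathcal F_3\subset\mathcal F_2$ also requires $|f(z,d)-f(z,d')|\ge\kappa|d-d'|$, for a fixed $\kappa\in(0,1]$.

Define
$$s_3=s-\tfrac12,\qquad s_2=\begin{cases}s-\frac1{2s-1}&\text{if }p\ge1\text{ and }s>\frac32,\\ s-\frac12&\text{otherwise,}\end{cases}$$
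$$\alpha_1=\max\Big\{\frac1\nu,\frac{D}{s-1/2}\Big\},\qquad \alpha_i=2-\frac{2\nu}{s_i}\quad(i=2,3),\qquad \rho_i=\frac{1+\alpha_i}{2+\alpha_i}.$$
We will show that $\rho_i$ is the minimax regret exponent of $\mathcal F_i$.

**Comparison with information gain bounds.** We have
$$\frac p{s-1/2}=\alpha_3\le\alpha_2<\frac Ds<\alpha_1\le\frac D\nu, \tag{1}$$
and the last inequality is strict when $p\ge1$. Since $\gamma_N$ has order $N^{D/(2\nu+D)}$ (see [7]), the rate $\sqrt{N\gamma_N}$ corresponds to $\alpha=D/\nu$. Regression of $f$ on all of $\mathcal X$ corresponds to $\alpha=D/s$.

## 3 BASIL algorithm

BASIL stands for Bisection and Audit for Safe Individualized Leveling. Its safety mechanism either uses a round for calibration or supplies a set $S_n$ of certified doses and an *anchor* $d_n^\circ\in S_n$. In the second case, the acquisition strategy picks a dose from $S_n$.

In the Matérn setting, an *$h$-cube* is a member of the dyadic partition of $\mathcal X$ with side $h$. A *column* consists of the $1/h$ such cubes above one context cube $Q$. Ridge regression with parameter $\lambda$ minimizes the sum of squared errors plus $\lambda$ times the squared norm. Each component below uses only the rounds that it plays itself.

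**Acquisition strategy.** BASIL runs four *bisection cascades* in succession, each until it retires. They have types $i=3,3,2,2$ and are applied to $g,-g,g,-g$, respectively. If all four retire, it uses the *audit rule* in the remaining rounds.

*Bisection cascade of type $i$.* The cascade has stages of capacity $M=M_0,M_0/2,\dots$, where $M_0=2^{\lceil\log_2N\rceil}$. Each round is offered to the first stage. A stage either plays it or passes it to the next stage. If a stage would receive more rounds than its capacity, the cascade retires and hands the current round to its successor.

A stage of capacity $M$ uses
$$\varepsilon=M^{-1/(2+\alpha_i)},\quad m=M\varepsilon^2=\varepsilon^{-\alpha_i},\quad \theta=\Lambda^3\varepsilon,\quad \tau=\lceil\varepsilon^{-2}\Lambda^{-3}\rceil,\quad J=\Big\lceil\frac{4\Lambda}{\min(\nu,1)}\Big\rceil,$$
and the dyadic $h\in[\varepsilon^{1/s_i},2\varepsilon^{1/s_i})$. The first stage with $\theta>\min(\eta,1)$ is *terminal* and always plays the anchor.

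Every earlier stage maintains the kernel ridge estimate $\hat g$ of $g$ with $\lambda=m$, clipped to $[-B',B']$. It regards an $h$-cube as *open* once it has made $\tau$ requests for that cube. Given $z_n$, it starts from $[0,1]$ and performs at most $J$ steps. Each step applies the first applicable rule to the current midpoint $d$:

1. If $d\notin S_n$, keep the left half when $d>d_n^\circ$, and the right half otherwise.
2. If the cube of $(z_n,d)$ is not open, request it and stop the walk.
3. If $|\hat g(z_n,d)|\le\theta$, play $d$ and stop the walk.
4. Record $d$ as a *test point*. Keep the left half if $\hat g(z_n,d)>0$, and the right half otherwise.

If no dose has been played, the stage holds a *lottery*. It plays each test point $d$ with probability $\theta^2/(J\hat g(z_n,d)^2)$, and passes with the remaining probability. This is a variant of inverse gap weighting [13]. It turns wrong turns in the bisection into regression error.

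*Audit rule.* Put $\varepsilon=N^{-1/(2+\alpha_1)}$. The rule maintains the kernel ridge estimate $\hat g$ with $\lambda=N^{D/(2s+D)}$. It also maintains a partition of $\mathcal X$ into columns, starting with $h=1$. *Splitting* a column replaces it by $2^p$ columns of side $h/2$, with no local data.

In each cube $A$, the rule fits a polynomial $\hat P_A$ to $g$ by ridge regression with parameter 1, in the manner of [14]. The feature vector $\varphi$ lists the monomials of degree below $b$ in coordinates rescaled to the unit cube, multiplied by a constant so that $\|\varphi\|\le1$. If $A$ has $t_A$ samples and $V_A=I+\sum\varphi\varphi^\top$, put
$$\operatorname{wid}(x)=\varepsilon+(\Lambda+\varepsilon\sqrt{t_A})\|\varphi(x)\|_{V_A^{-1}} .$$

1. Play any $d\in S_n$ with $|\hat P_A(z_n,d)|\le\operatorname{wid}(z_n,d)$, where $A$ contains $(z_n,d)$. If there is none, split the column and try again.
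2. Let $\varsigma_n\in\{\pm1\}$ be the sign of $\hat g(x_n)$ before $y_n$ is seen. Split the column if its $t$ plays so far satisfy
$$\sum\varsigma_n(y_n-T)>\Lambda^2\big(\sqrt{t/h}+\varepsilon t\big). \tag{2}$$

Columns with $h\le N^{-1/\nu}$ are never split, and they play the anchor if no dose qualifies. The first step is the candidate test of [1] with local intervals. The second resembles the misspecification tests in [15], with predicted signs used to make the absolute deviation observable.

**Safety awareness.** Put $r=\eta/10$. Partition $\mathcal X$ into finitely many cells of $q$-diameter at most $r/B$, and let $\mathcal N$ be their number. Set
$$m_0=\lceil2\sigma^2r^{-2}\log(4\mathcal N/\delta)\rceil,\qquad N_0=\mathcal Nm_0.$$
A cell is *calibrated* once it has $m_0$ calibration samples. It is *approved* if their mean $\bar y$ lies in $[T_{\min}+3r,T_{\max}-3r]$. Following the expansion idea of [1, 3], let
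$$S_n=S_0(z_n)\cup\{d:\ q((z_n,d),x)<r/B\text{ for some }x\text{ in an approved cell}\}.$$
If some $d\in S_n$ has $(z_n,d)$ in an uncalibrated cell, play it as a calibration sample. Otherwise, choose as anchor a dose of $S_n$ whose cell minimizes $|\bar y-T|$.

## 4 Theoretical analyses

We start with two regression lemmas, then give the safety guarantee and the regret bounds. All proofs are in Appendix B. In the Matérn setting, $C$ and $c$ denote positive constants that may depend on the fixed problem parameters, including $\kappa$ for $\mathcal F_3$. They never depend on $N$, $\delta$, $f$ or the contexts.

For a sequence $x_1,x_2,\dots$, let $\mathbf K_t$ be the Gram matrix of the first $t$ points and $\Gamma_t=\log\det(I+\mathbf K_t/\lambda)$. With $\phi(x)=k(x,\cdot)$, put $V_t=\lambda I+\sum_{j\le t}\phi(x_j)\otimes\phi(x_j)$ and $w_t(x)=\|\phi(x)\|^2_{V_t^{-1}}$. Lemma 1 follows from the classical least squares recursion [16]. Lemma 2 uses the finite-rank decomposition of [17].

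**Lemma 1.** *Let $\lambda\ge1$, and let $\mu_t$ be the kernel ridge estimate of $u$ from $t$ adaptively chosen noisy evaluations. With probability at least $1-\delta'$, for all $t$,*
$$\|\mu_t-u\|_{V_t}^2+\frac14\sum_{j\le t}(\mu_{j-1}(x_j)-u(x_j))^2\le\lambda\|u\|_k^2+\sigma^2\Gamma_t+6\sigma^2\log(2/\delta').$$

For a cube $A$, let $e_A(u)$ be the error of best uniform approximation of $u$ on $A$ by polynomials of degree below $b$.

**Lemma 2.** *In the Matérn setting, $\sum_Ae_A(u)^2\le Ch^{2\nu}\|u\|_k^2$, where the sum is over all $h$-cubes. If $x_1,\dots,x_t$ lie in at most $L$ of these cubes and $\lambda\ge1$, then*
$$\Gamma_t\le CL\log(1+t)+Cth^{2\nu}/\lambda.$$

**Theorem 1 (Safety).** *For any kernel as in §2, there are at most $N_0$ calibration rounds. With probability at least $1-\delta/2$, every dose in every $S_n$ is safe, and in each non-calibration round:*

1. *$S_n$ contains a root, and $|g(z_n,d_n^\circ)|<\eta/2$.*
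2. *If $f(z_n,\cdot)$ is monotone, $S_n$ contains every $d$ with $|g(z_n,d)|\le\eta/2$.*

This already yields mixed-context guarantees for general kernels, using simpler acquisition rules than BASIL's.

**Theorem 2 (General kernels).** *Fix $\lambda\ge1$. Let $\Gamma$ be the maximum of $\Gamma_N$ over all sequences, and put $\beta=\lambda B^2+\sigma^2\Gamma+6\sigma^2\log(4/\delta)$. There is an algorithm that, with probability at least $1-\delta$, is always safe and has*
$$R_N\le\sqrt{8N\beta\Gamma}+(T_{\max}-T_{\min})N_0 .$$
*If $f$ is monotone in the dose in a known direction, another algorithm has the same guarantee with $2\sqrt{N\beta}$ in place of $\sqrt{8N\beta\Gamma}$.*

The first bound removes the single-context and kernel-metric restrictions of [1, Theorem 3] and makes its constant explicit. The second saves a further factor of order $\sqrt{\gamma_N}$. Our main results improve both exponents for Matérn kernels.

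**Theorem 3 (Upper bounds).** *In the Matérn setting, let the instance belong to $\mathcal F_i$, $i\in\{1,2,3\}$. For any adaptively chosen contexts, with probability at least $1-\delta$, BASIL plays only safe doses and*
$$R_N\le CN^{\rho_i}\log^3(eN/\delta).$$
*BASIL is not given $i$, $\kappa$ or the direction of monotonicity.*

**Theorem 4 (Lower bounds).** *In the Matérn setting, suppose that $B>|T|\|1\|_k$ and $T_{\min}+\eta<T<T_{\max}-\eta$. For $i=3$, suppose also that $\kappa$ is below a positive constant determined by the other parameters. For each $i$, all large $N$ and every algorithm, some instance in $\mathcal F_i$ and some fixed context sequence give*
$$\mathbb ER_N\ge cN^{\rho_i}.$$
*This holds even when all doses are known to be safe.*

Taking $\delta=1/N$ in Theorem 3 gives a matching bound in expectation, up to logarithms. So neither safety nor adaptive contexts change the exponent.

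The gap between $\rho_2$ and $\rho_3$ has a geometric cause. If the slope is bounded below, the roots occupy about $h^{-p}$ cubes, as a hypersurface does. But the monotone function $\ell^s\big(d-\frac12-\frac14\sin(z^{(1)}/\ell)\big)$, where $z^{(1)}$ is the first context coordinate, has bounded norm for every small $\ell$. Its roots occupy about $h^{-p}/\ell$ cubes. Lemma 4 shows that, at the relevant scale, no monotone response is worse by more than logarithmic factors.

## 5 Concluding remarks

We determined the minimax exponents of safe leveling for Matérn kernels, with and without monotonicity, and attained them with one algorithm. The logarithmic factors are not optimized, and we do not claim that Theorem 2 is optimal for general kernels. BASIL is randomized and conservatively tuned, and we have not evaluated it experimentally.

## A Related work

The table lists regret exponents for $\nu=5/2$. The insulin application in [1] has $p=2$.

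| Bound | Response | $p=0$ | $p=2$ |
|---|---|---|---|
| ESCADA [1] | unrestricted | $2/3$ | not covered |
| Theorem 2 | unrestricted | $2/3$ | $7/8$ |
| $\sqrt{N\gamma_N}$ benchmark | unrestricted | $7/12$ | $11/16$ |
| **Theorems 3 and 4** | $\mathcal F_1$ | $7/12$ | $13/20$ |
| Theorem 2, tuned $\lambda$ | monotone | $4/7$ | $7/11$ |
| **Theorems 3 and 4** | $\mathcal F_2$ | $1/2$ | $46/73$ |
| **Theorems 3 and 4** | $\mathcal F_3$ | $1/2$ | $11/18$ |

## B Proofs

The component that plays a round is determined before that round's noise is drawn. Martingale inequalities therefore apply to each component's subsequence of rounds.

### B.1 Proof of Theorem 1

Each cell receives at most $m_0$ calibration samples, which gives the count. By the Gaussian martingale tail bound and a union bound, with probability at least $1-\delta/2$ the mean noise in every calibrated cell has absolute value at most $r$. Then $|f-\bar y|\le2r$ throughout each such cell. Hence $|f-\bar y|\le3r$ within $q$-distance $r/B$ of the cell, so $S_n$ is safe.

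Consider a non-calibration round. Let $I$ be an interval that meets $S_0(z_n)$ and on which $T_{\min}+5r\le f(z_n,\cdot)\le T_{\max}-5r$. If $d\in I\cap S_n$, its cell is calibrated and therefore approved. By uniform continuity of $k$, all doses within a fixed positive distance of $d$ belong to $S_n$. Iterating gives $I\subset S_n$.

Taking $I$ to be the safe path shows that $S_n$ contains a root. The anchor's cell thus has $|\bar y-T|\le2r$, and $|g(z_n,d_n^\circ)|\le4r<\eta/2$.

If $f(z_n,\cdot)$ is monotone, then $\{d:|g(z_n,d)|\le5r\}$ is an interval that meets the safe path. Assumption 1 puts $T$ at distance at least $10r$ from both thresholds. We may therefore take $I$ to be the union of these two intervals. ∎

### B.2 Proofs of Lemmas 1 and 2 and Theorem 2

**Proof of Lemma 1.** Put $U_t=\|\mu_t-u\|^2_{V_t}$, $a_t=\mu_{t-1}(x_t)-u(x_t)$ and $v_t=w_{t-1}(x_t)\le1$. We have $V_t(\mu_t-u)=V_{t-1}(\mu_{t-1}-u)+\xi_t\phi(x_t)$. The Sherman–Morrison formula gives
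$$U_t=U_{t-1}+\frac{-a_t^2+2\xi_ta_t+v_t\xi_t^2}{1+v_t},\qquad U_0=\lambda\|u\|_k^2 .$$
Also $\Gamma_t=\sum_{j\le t}\log(1+v_j)$. Each of
$$\exp\Big(\frac{\xi_ta_t}{2\sigma^2(1+v_t)}-\frac{a_t^2}{8\sigma^2(1+v_t)^2}\Big),\qquad (1+v_t)^{-1/2}\exp\Big(\frac{v_t\xi_t^2}{2\sigma^2(1+v_t)}\Big)$$
has conditional mean one. By Ville's inequality, with probability at least $1-\delta'$, for all $t$,
$$\sum_{j\le t}\frac{2\xi_ja_j}{1+v_j}\le\frac12\sum_{j\le t}\frac{a_j^2}{1+v_j}+4\sigma^2\log\frac2{\delta'},\qquad\sum_{j\le t}\frac{v_j\xi_j^2}{1+v_j}\le\sigma^2\Gamma_t+2\sigma^2\log\frac2{\delta'}.$$
Sum the recursion and use $1+v_j\le2$. ∎

**Proof of Lemma 2.** We use the Bramble–Hilbert lemma for integer and fractional orders [18]: on a unit cube, every $u\in H^s$ admits a polynomial $P$ of degree below $b$ with
$$\|u-P\|_{H^s}\le C|u|_{H^s}. \tag{3}$$
Here $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm, whose square is superadditive over disjoint domains. Sobolev embedding and scaling give $e_A(u)\le Ch^\nu|u|_{H^s(A)}$. Summing squares proves the first claim.

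Place a regular grid of $b^D$ points in each of the $L$ cubes, and let $E$ be the span of their feature vectors. A unit vector $u\perp E$ vanishes on these grids. Polynomial interpolation then gives $|u|\le Ce_A(u)\le Ch^\nu$ on each of the cubes. Thus each $\phi(x_j)$ is within $Ch^\nu$ of $E$.

Projecting on $E$ and $E^\perp$ writes $\mathbf K_t=\mathbf K'+\mathbf K''$, with both terms positive semidefinite. The first has rank at most $b^DL$ and trace at most $t$. The second has trace at most $Cth^{2\nu}$. Finally, $\Gamma_t\le\log\det(I+\mathbf K'/\lambda)+\operatorname{tr}\mathbf K''/\lambda$. ∎

**Proof of Theorem 2.** Use the safety mechanism, and apply Lemma 1 with $u=f$ and $\delta'=\delta/2$ to the non-calibration rounds. Dropping time indices, we have $|\mu-f|\le\sqrt{\beta w}$ everywhere.

As in [1], play any $d\in S_n$ at which $|\mu-T|\le\sqrt{\beta w}$. A root qualifies, and the regret in the round is at most $2\sqrt{\beta w(x_n)}$. Since $w\le2\log(1+w)$, Cauchy–Schwarz gives the first bound.

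Now let $f$ be nondecreasing in the dose; the other direction is symmetric. The closed convex hull of $S_n$ is safe and contains a root. Play a dose in this interval with $\mu=T$ if there is one. Otherwise, play the left endpoint if $\mu>T$ throughout, and the right endpoint if $\mu<T$ throughout. In each case $|f-T|\le|f-\mu|$ at the played point. The squares of these errors sum to at most $4\beta$, which gives the second bound. ∎

### B.3 Auxiliary results

We work in the Matérn setting from now on. The first lemma says that $g$ cannot be steep near its zeros in many places. Put $\Xi(a)=(h/a)^{1/(s-1)}$ if $s>3/2$, and $\Xi(a)=0$ otherwise.

**Lemma 3.** *Let $p\ge1$ and $0<a\le1$. The number of $h$-cubes that contain a zero of $g$ and have $\sup|g|>a$ is at most*
$$C\log\Big(\frac e{ha}\Big)\Big[h^{-p}(1+\Xi(a))+h^{2\nu}a^{-2}\Big].$$

**Proof.** Here $s>1$ and $b\ge2$. We show, for every $a>0$, that the cubes with a zero and $a/2<\sup|g|\le a$ number at most
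$$Ch^{-p}(1+\Xi(a))+Ch^{2\nu}a^{-2}\log(e/h). \tag{4}$$
The lemma follows by summing over dyadic amplitudes up to $2B'$.

*Reduction to lines.* Fix a small constant $c_1$. By Lemma 2, we may discard the cubes with $e_A(g)>c_1a$.

Extend $g$ to $\mathbb R^D$ with $\|g\|_{H^s}\le C$. Put $t=h/b$, and consider the lattice $y+t\mathbb Z^D$ for $y\in[0,t)^D$. At most $Ch^{-p}$ axis-parallel lattice lines meet $\mathcal X$. By Plancherel's theorem, the squared $H^s(\mathbb R)$ norms of $g$ along all lines in one coordinate direction integrate to at most $C$. Averaging over $y$ therefore gives a shift with
$$\sum_{\text{lines}}\|g|_{\text{line}}\|^2_{H^s(\mathbb R)}\le Ch^{-p}. \tag{5}$$

Each cube contains a lattice grid with $b$ points per axis. By equivalence of norms, a polynomial of degree below $b$ has oscillation on the cube at most $C_0$ times its largest increment along a grid edge. The constant $C_0$ is uniform in $y$ and $h$.

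In a remaining cube, the best approximation of $g$ has oscillation at least $a/2-2c_1a$. For small $c_1$, some edge in the cube therefore has $|g|\le a$ at its endpoints and an increment of $g$ of size at least $c_2a$, for a constant $c_2>0$. Call such edges *marked*. It suffices to count them.

*Counting on one line.* Let $u$ be the restriction of $g$ to a line, and write $\Delta u(x)=u(x+t)-u(x)$. Retain every $\lceil8/c_2\rceil$-th marked edge. Between the left endpoints of consecutive retained edges, the average lattice increment has absolute value at most $c_2a/4$. By continuity, $|\Delta u|\le c_2a/4$ at some point between these endpoints.

Divide the retained edges into $G$ consecutive groups of $b$, ignoring a remainder. The line has at most $C(G+1)$ marked edges. The groups span intervals $I\subset[0,1]$ with disjoint interiors. On each such interval, every polynomial $P$ of degree below $b$ satisfies
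$$\sup_{x,x+t\in I}|\Delta(u-P)(x)|\ge c_2a/4. \tag{6}$$
Otherwise $(\Delta P)^2-(c_2a/2)^2$ would change sign $2b-2$ times, although its degree is at most $2b-4$.

For $v\in H^s(\mathbb R)$, Fourier inversion gives
$$|v(x+t')-v(x)|^2\le C\|v\|_{H^s}^2\int\min(1,t'^2\zeta^2)(1+\zeta^2)^{-s}\,d\zeta .$$
Rescale $I$ to unit length, choose $P$ by (3), and apply this inequality to an extension of $u-P$ with $t'=t/|I|$. Together with (6), this gives
$$a\le C|u|_{H^s(I)}\cdot\begin{cases}h|I|^{s-3/2},&s>3/2,\\ h^{s-1/2}\sqrt{\log(e/h)},&s\le3/2.\end{cases}$$
If $G\ge1$, averaging gives a group with both $|I|\le2/G$ and $|u|^2_{H^s(I)}\le C\|u\|_{H^s}^2/G$. Hence
$$G\le\begin{cases}C\,\Xi(a)\|u\|_{H^s}^{1/(s-1)}\le C\,\Xi(a)(1+\|u\|_{H^s}^2),&s>3/2,\\ C\|u\|_{H^s}^2h^{2s-1}a^{-2}\log(e/h),&s\le3/2.\end{cases}$$
Summing over lines with (5), and using $2s-1-p=2\nu$, proves (4). ∎

Let $g$ be nondecreasing in the dose. The *exact search* at $z$ with tolerance $\varepsilon$ bisects $[0,1]$ using the true values of $g$. At a midpoint $d$, it stops if $|g(z,d)|\le\varepsilon$, turns left if $g(z,d)>\varepsilon$, and turns right otherwise.

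**Lemma 4.** *Let the instance be nondecreasing and in $\mathcal F_i$, $i\in\{2,3\}$. Let $\varepsilon,h,m$ be the parameters of a stage of type $i$. The exact searches at all $z\in\mathcal Z$ together visit at most $C\Lambda^2m$ of the $h$-cubes.*

**Proof.** Note that $h^{2\nu}\varepsilon^{-2}\asymp m$, $h^{-p}\le Cm$ and $\log(e/(h\varepsilon))\le C\Lambda$.

For a context cube $Q$ of side $h$, form the tree of dose intervals of length at least $h$ reached by some $z\in Q$. Each node accounts for at most one visited cube, since searches inside an interval of length $h$ stay in one cube. Call a node with two children a *fork*. A tree with $F$ forks has $F+1$ leaves, and hence at most $C\Lambda(F+1)$ nodes. It suffices to show that all the trees together have at most $C\Lambda m$ forks. There are none if $p=0$, so let $p\ge1$.

A fork's midpoint $d$ is a multiple of $h$, so distinct forks have distinct cubes $Q\times[d,d+h)$. On $Q\times\{d\}$, the function $g$ takes values above $\varepsilon$ and below $-\varepsilon$. The fork's cube therefore contains a zero.

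If $i=3$, every cube has $\sup|g|\ge\kappa h/2$. Apply Lemma 3 with $a=\max(\varepsilon,\kappa h/3)$. Since $\Xi(a)\le C$, this gives the required count.

Let $i=2$. If $s\le3/2$, Lemma 3 with $a=\varepsilon$ suffices. Otherwise $h\ge\varepsilon$, and we take $a=\varepsilon(h/\varepsilon)^{1/s}$. The identity $s_2(2s-1)=2s^2-s-1$ gives
$$h^{-p}\,\Xi(a)=h^{-p}a/\varepsilon=h^{-p}(h/\varepsilon)^{1/s}\asymp h^{2\nu}\varepsilon^{-2}\asymp m. \tag{7}$$
By Lemma 3, at most $C\Lambda m$ fork cubes have $\sup|g|>a$. By Lemma 2, at most $Cm$ have $e_A(g)>c_3\varepsilon$, where $c_3$ is a small constant. Discard both kinds.

Fix $Q$. For each remaining fork, the mean of $g(\cdot,d)$ over $Q$ lies in $[-a,a]$. Sort these forks by that mean into at most $Ca/\varepsilon$ bins of width $c_3\varepsilon$. Let $d_-$ and $d_+$ be the smallest and largest midpoints in one bin, and put $v=g(\cdot,d_+)-g(\cdot,d_-)$.

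The function $v$ is nonnegative, has mean at most $c_3\varepsilon$, and is within $2c_3\varepsilon$ of a polynomial of degree below $b$. That polynomial has mean absolute value at most $3c_3\varepsilon$ on $Q$. By equivalence of norms, $\sup_Qv\le\varepsilon$ if $c_3$ is small enough.

Let $[l,l']$ be a fork in this bin, with midpoint $d$. Choose $z\in Q$ whose search turns left there. Then
$$g(z,d_-)\ge g(z,d_+)-\varepsilon\ge g(z,d)-\varepsilon>0.$$
Either $l=0$, or the search turned right at $l$ and $g(z,l)<0$. In both cases $l<d_-\le d<l'$.

So every fork in the bin contains $d_-$ in its interior, and the bin has at most one fork at each depth. The remaining forks number at most $C\Lambda h^{-p}a/\varepsilon$ in total, which is at most $C\Lambda m$ by (7). ∎

In the next two lemmas, $N$ exceeds a constant and we work on the event of Theorem 1. We use polynomially many concentration events in $N$ and divide the failure probability $\delta/2$ equally among them. Each share $\delta'$ has $\log(1/\delta')\le C\Lambda$. The conclusions hold on the intersection of these events.

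For adapted $X_j\in[0,R]$ with conditional means $\bar X_j$, each of
$$\sum X_j\le2\sum\bar X_j+R\log(1/\delta'),\qquad\sum\bar X_j\le2\sum X_j+2R\log(1/\delta') \tag{8}$$
holds at all times with probability at least $1-\delta'$. This follows from Ville's inequality, using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**Lemma 5.** *On every instance in $\mathcal F_1$, a stage of type $i$ and capacity $M$ incurs regret at most $C\Lambda^3M^{\rho_i}$. If the instance is nondecreasing and in $\mathcal F_i$, the stage passes at most $M/2$ rounds.*

**Proof.** Note that $M\theta=\Lambda^3M^{\rho_i}$. A terminal stage never passes and has regret at most $B'M\le CM\theta$. For any other stage, $\theta\le1$, so $\tau\le2\varepsilon^{-2}\Lambda^{-3}$.

*Regret.* At most $M/\tau\le m\Lambda^3$ cubes open, and the stage plays only in open cubes. Clipping cannot increase the prediction error. Lemmas 1 and 2 therefore give, over the stage's plays,
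$$\sum(\hat g(x_n)-g(x_n))^2\le C\big(m+m\Lambda^4+Mh^{2\nu}/m+\Lambda\big)\le Cm\Lambda^4. \tag{9}$$
A direct play has $|\hat g|\le\theta$. In a lottery, the expected value of $|\hat g|$ at the played point, counting a pass as zero, is at most $\theta$. By (8), (9) and Cauchy–Schwarz, the regret is at most $2M\theta+C\Lambda+C\Lambda^2\sqrt{Mm}\le CM\theta$.

*Passes.* Call a lottery *faithful* if $|\hat g-g|<|\hat g|/2$ at all its test points. In each unfaithful lottery, fix one offending test point. Let $X$ be $\hat g^2/4$ at that point if it is played, and zero otherwise. Then $X$ is bounded by a constant and by the squared prediction error, and its conditional mean is $\theta^2/(4J)$. By (8) and (9), the number of unfaithful lotteries is at most
$$CJm\Lambda^4/\theta^2\le CM/\Lambda .$$

Now consider a faithful lottery. At each test point, $g$ has the sign of $\hat g$, and $|g|>\theta/2\ge\varepsilon$. At a midpoint outside $S_n$, Theorem 1 gives $|g|>\eta/2\ge\varepsilon$. By monotonicity, the sign there is that of $d-d_n^\circ$. Every turn of the walk thus agrees with the exact search.

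The exact search always retains a root. By Sobolev embedding, $g$ is Hölder with exponent $\min(\nu,1)/2$. At step $J$ we would therefore have $|g|\le C4^{-\Lambda}\le\varepsilon$, so the walk cannot make $J$ turns. It must end by requesting a cube that the exact search visits.

Each cube is requested at most $\tau$ times. By Lemma 4, there are at most $C\tau\Lambda^2m\le CM/\Lambda$ faithful lotteries. For large $N$, the two kinds together number at most $M/2$. ∎

**Lemma 6.** *On every instance in $\mathcal F_1$, the audit rule incurs regret at most $C\Lambda^3N^{\rho_1}$.*

**Proof.** Checking the two possible signs gives
$$|g(x_n)|\le\varsigma_ng(x_n)+2|g(x_n)-\hat g(x_n)|. \tag{10}$$
Apply Lemma 2 to all cubes of a dyadic side comparable to $N^{-1/(2s+D)}$. By Lemma 1, the squared prediction errors sum to at most $C\Lambda N^{D/(2s+D)}$. The last term of (10) thus sums to at most $C\sqrt\Lambda N^{(s+D)/(2s+D)}$, which is at most $C\sqrt\Lambda N^{\rho_1}$ by (1).

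Call a column *smooth* if $e_A(g)\le\varepsilon$ for all its cubes. We first show that a smooth column is never split. In one of its cubes, write $g=\vartheta^\top\varphi+v$ with $|v|\le\varepsilon$. Since $g$ is bounded, $\|\vartheta\|\le C$. The self-normalized inequality [19, Theorem 1] states that, with probability at least $1-\delta'$, at all times,
$$\Big\|\sum\varphi(x_j)\xi_j\Big\|^2_{V_A^{-1}}\le\sigma^2\big(\log\det V_A+2\log(1/\delta')\big).$$
The right side is at most $C\Lambda$. Also $\|\sum\varphi(x_j)v(x_j)\|_{V_A^{-1}}\le\varepsilon\sqrt{t_A}$, because $V_A\succeq\sum\varphi\varphi^\top$. For large $N$, these bounds give $|\hat P_A-g|\le\operatorname{wid}$ on $A$. A root therefore always qualifies, and each played point has $|g|\le2\operatorname{wid}$.

The determinant identity used in Lemma 1 gives $\sum\|\varphi\|^2_{V_A^{-1}}\le C\Lambda$ over the plays in a cube. By Cauchy–Schwarz, the first $t$ plays in a smooth column satisfy
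$$\sum|g(x_n)|\le C\Lambda^{3/2}\big(\sqrt{t/h}+\varepsilon t\big).$$
In every column, $|\sum\varsigma_n\xi_n|\le C\sqrt{t\Lambda}$ for all $t\le N$. Thus (2) never holds in a smooth column when $N$ is large. By Lemma 2, all columns with $h\le N^{-1/\nu}$ are smooth.

In any column, (2) was false before its last play. If the column has $t$ plays in total, it contributes at most $C\Lambda^2(\sqrt{t/h}+\varepsilon t)$ to $\sum\varsigma_ng(x_n)$.

By Lemma 2, the number of split columns of side $h$ is at most $\min(h^{-p},Ch^{2\nu}\varepsilon^{-2})$. It is zero unless $h\ge c\varepsilon^{1/\nu}$. Over all columns ever created, we therefore have
$$\sum_{\text{columns}}\frac1h\le1+C\sum_{\substack{h\text{ dyadic}\\ c\varepsilon^{1/\nu}\le h\le1}}\min\big(h^{-D},h^{2\nu-1}\varepsilon^{-2}\big)\le C\Lambda\varepsilon^{-\alpha_1}.$$
For the last step, the two expressions agree at $h_0=\varepsilon^{1/(s-1/2)}$. For $h\ge h_0$, the first is at most $h_0^{-D}$. For $h\le h_0$, the second is monotone in $h$, with endpoint values $h_0^{-D}$ and $C\varepsilon^{-1/\nu}$.

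Since $\varepsilon^{-\alpha_1}=N\varepsilon^2$, Cauchy–Schwarz gives $\sum\varsigma_ng(x_n)\le C\Lambda^{5/2}N\varepsilon=C\Lambda^{5/2}N^{\rho_1}$. ∎

### B.4 Proof of Theorem 3

BASIL always plays in $S_n$, so Theorem 1 gives safety. Calibration costs at most $B'N_0\le C\Lambda$. For bounded $N$ the regret bound is trivial, so assume that $N$ is large.

Summing Lemma 5 over capacities shows that any cascade of type $j$ costs at most $C\Lambda^3N^{\rho_j}$ on every instance. Recall that $\rho_3\le\rho_2<\rho_1$. Lemma 6 now gives the claim for $\mathcal F_1$.

For $i\in\{2,3\}$, consider the cascade of type $i$ with the correct orientation. If it is reached, each of its stages passes at most half its capacity, so it never retires. No later component is used, and every earlier cascade has exponent at most $\rho_i$. ∎

### B.5 Proof of Theorem 4

We use bump constructions, as in [6]. Put $\varepsilon=N^{-1/(2+\alpha_i)}$, so that $N\varepsilon=N^{\rho_i}$ and $N\varepsilon^2=\varepsilon^{-\alpha_i}$. Fix a smooth $\psi:\mathbb R^D\to[0,1]$, supported in $[-1,1]^D$ and equal to one on $[-\frac12,\frac12]^D$. Distances below are in the sup norm.

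Consider a sum of $W$ translates of a fixed smooth, compactly supported function at scale $v\le1$, with bounded overlap and bounded coefficients. Interpolation between $L^2$ and $H^b$ shows that its $H^s$ norm is at most
$$C\sqrt W\,v^{-\nu}. \tag{11}$$

Every $g$ constructed below has a root at every context and satisfies $\|g\|_k\le Cc_0$, where we may choose $c_0$ small. Then $f=T+g$ has norm at most $B$, and all doses are safe with margin $\eta$. We take $S_0(z)=[0,1]$. The context sequence presents each of $W$ contexts $z_1,\dots,z_W$ for a block of $\lfloor N/W\rfloor$ rounds, and is arbitrary afterwards.

**Monotone classes.** We choose a base function $g_0$ and $W\asymp N\varepsilon^2$ of its zeros $x_j=(z_j,d_j)$. These zeros are $3h$-separated and have $d_j\in[\frac14,\frac34]$.

For $i=3$, put $h=\varepsilon^{1/s_3}$ and
$$g_0(z,d)=d-\tfrac12+\varepsilon\Psi\big((d-\tfrac12)/h\big).$$
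Here $\Psi$ is smooth, odd and nondecreasing, equals the identity on $[-1,1]$, and is constant on $[2,\infty)$. Since $s>1/2$, its $H^s(\mathbb R)$ seminorm is finite. Scaling gives $\|g_0\|_k\le C(1+\varepsilon h^{1/2-s})\le C$. Take a grid of $W\asymp h^{-p}$ zeros with $d_j=\frac12$. This construction also covers $i=2$ when $s_2=s_3$.

For $i=2$ with $p\ge1$ and $s>3/2$, put $h=\varepsilon^{1/s_2}$ and $\ell=(\varepsilon/h)^{1/s}$, so that $h\ll\ell\ll1$. Let
$$g_0(z,d)=\ell^s\big(d-\tfrac12-\tfrac14\sin(z^{(1)}/\ell)\big).$$
Interpolation gives $\|g_0\|_k\le C$. There are $\asymp1/\ell$ rising half-periods of the sine. On each, choose $\asymp1/h$ zeros with doses $3h$ apart, and use a grid in the other $p-1$ context coordinates. This gives $W\asymp h^{-p}/\ell\asymp N\varepsilon^2$ zeros, by the computation in (7).

In both cases, $\partial_dg_0\ge\varepsilon/h$ within distance $h$ of each $x_j$. Fix $c_4\in(0,\frac14]$ with $c_4\|\partial_d\psi\|_\infty\le1$. For $\omega\in\{\pm1\}^W$, define
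$$g_\omega(x)=c_0\Big(g_0(x)+c_4\varepsilon\sum_j\omega_j\psi\big((x-x_j)/h\big)\Big).$$
By (11), $\|g_\omega\|_k\le Cc_0$. Each $g_\omega$ is nondecreasing in $d$, negative at $d=0$ and positive at $d=1$. In the first construction its slope is at least $c_0$, so the instance lies in $\mathcal F_3$ when $\kappa\le c_0$.

We apply Assouad's method. Put $\varepsilon'=c_0c_4\varepsilon$, and let $\omega^j$ be $\omega$ with coordinate $j$ flipped. For every dose $d$,
$$|g_\omega(z_j,d)|+|g_{\omega^j}(z_j,d)|\ge2\varepsilon'. \tag{12}$$
Indeed, if $|d-d_j|\le h/2$, the two values differ by $2\varepsilon'$. Otherwise $|g_0|\ge\varepsilon/2$, and each absolute value is at least $\varepsilon'$.

Let $N_j$ count the plays in the support of bump $j$. Then $\mathrm{KL}(P_\omega,P_{\omega^j})\le2\varepsilon'^2\,\mathbb E_\omega N_j/\sigma^2$ and $\sum_jN_j\le N$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\omega,P_{\omega^j})$ over $j$ is at most $\sqrt{N\varepsilon'^2/(W\sigma^2)}$. This is at most $1/2$ for small $c_0$.

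By (12), in each round of block $j$, the expected losses under $\omega$ and $\omega^j$ sum to at least $\varepsilon'(1-\mathrm{TV}(P_\omega,P_{\omega^j}))$. Summing over rounds and averaging over $\omega$ gives regret at least $cN\varepsilon$.

**Unrestricted class.** If $\alpha_1=1/\nu$, take a dyadic $h\asymp\varepsilon^{1/\nu}$ and $\ell=1$. Otherwise take a dyadic $h\asymp\varepsilon^{1/(s-1/2)}$ and $\ell=4h$. Let $z_1,\dots,z_W$ be the centers of the $W=\ell^{-p}$ context cubes of side $\ell$. Fix $K\asymp1/h$ doses in $[\frac14,\frac34]$ that are $3h$ apart. In both cases,
$$WK\asymp N\varepsilon^2,\qquad\sqrt W\,h^{-\nu}\asymp1/\varepsilon .$$

Let $\chi\ge0$ be smooth, supported in $\{\frac14\le|z|\le\frac32,\ |d|\le1\}$, and equal to one on $\{\frac12\le|z|\le1,\ d=0\}$. If $p=0$, put $\chi=0$. Draw $d_1,\dots,d_W$ independently and uniformly from the $K$ doses, and set
$$g(x)=c_0\varepsilon\Big(1-\sum_j\psi\Big(\frac{x-(z_j,d_j)}h\Big)-\sum_j\ \sum_{v\in\{h,2h,4h,\dots,\ell/2\}}\chi\Big(\frac{x-(z_j,0)}v\Big)\Big).$$
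By (11) and a geometric sum over $v$, we have $\|g\|_k\le Cc_0$.

Every context has a root. To see this, note that $g(z,1)>0$. If $z$ is within $h/2$ of its nearest center $z_j$, then $g(z,d_j)\le0$. Otherwise one of the $\chi$ terms makes $g(z,0)\le0$.

At the context $z_j$, all $\chi$ terms and all other bumps vanish. Thus $0\le g(z_j,\cdot)\le c_0\varepsilon$, with equality on the right outside $[d_j-h,d_j+h]$. The history before block $j$ is independent of $d_j$.

Condition on that history, and compare each choice of $d_j$ with the law obtained when $g(z_j,\cdot)\equiv c_0\varepsilon$. By Pinsker's inequality, averaged over $d_j$, the expected fraction of the block played in $[d_j-h,d_j+h]$ is at most
$$\frac1K+\sqrt{\frac{c_0^2\varepsilon^2N}{4\sigma^2WK}} .$$
This is at most $1/2$ for small $c_0$ and large $N$. Every other play costs $c_0\varepsilon$, so the average regret is at least $cN\varepsilon$. ∎
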